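\documentclass[aps,prl,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\dd}{\mathrm{d}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ob}{\mathcal O}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Work Extraction from Hidden Nonreciprocal Environments:\\ When Kelvin's Principle Implies Jarzynski's Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when work can be extracted, without feedback, from an environment that is neither observed nor controlled. The controller applies arbitrary smooth potentials to an overdamped Brownian probe in a periodic box. The environment is a smooth irreducible Markov system on a compact state space, with nondegenerate noise in its continuous coordinates. It may be nonlinear, nonreciprocal, and far from equilibrium. For a probe in two or more dimensions, or in one dimension with analytic coefficients, we prove that no cycle extracts work if and only if Jarzynski's equality holds for every protocol. Both statements are equivalent to the absence of a probe current in every potential, and to an explicit Gibbs condition that is weaker than detailed balance. When they fail, an open dense set of potentials drives steady currents, and arbitrarily small deformations of any trap extract work that grows linearly with the duration. A smooth one-dimensional example is Boltzmann distributed and current-free in every potential, yet violates Jarzynski's equality.
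\end{abstract}

\maketitle

\noindent\textit{Introduction---}A mesoscopic engine is usually operated through a few coordinates of a much larger nonequilibrium system. Stochastic thermodynamics \cite{Seifert} assigns a work to each protocol, and optimal control \cite{Schmiedl} seeks the best one. A more basic question is whether any protocol can reach the energy that the environment dissipates.

Bao \cite{Bao} solved the control problem for two linearly coupled particles, each held in a movable harmonic trap. If their coupling constants $a$ and $b$ differ, the minimum cyclic work is unbounded below beyond a critical duration. With a finite trap range, this anomaly becomes extraction at nonzero power. Zhong, Frim, and DeWeese \cite{Zhong} express the gain of a general nonconservative engine as a magnetic flux in the space of steady states. Engines \cite{Ekeh,Pietzonka}, ratchets \cite{Reimann}, and nonconservative mean forces \cite{Basu} are known for many driven environments. These works do not characterize the hidden environments from which nothing can be extracted. The usual guide, that irreversibility and spatial asymmetry together produce a current, has exceptions \cite{Metzger}.

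The difficulty already appears in Bao's dimer if the second trap is switched off, so that one particle is hidden. Take $a,b>0$ and zero rest length. Let $\lambda$ be the remaining trap center and $m_1,m_2$ the mean positions. Differentiating $E=[(m_1-\lambda)^2+a(m_2-m_1)^2]/2$ shows that the mean work, starting from the steady state, is
\begin{equation*}
E(T)+\int_0^T\left(\dot m_1^2+\frac ab\dot m_2^2\right)\dd t\ge0 .
\end{equation*}
The anomaly has disappeared although $a\ne b$. One may ask whether hidden nonreciprocity is useless, or whether the trap merely has the wrong shape.

Here we answer this question for an overdamped probe coupled to a general compact Markov environment, with traps of arbitrary shape. The probe moves in dimension $d\ge2$, or in $d=1$ with analytic coefficients. There are only two possibilities. Either Jarzynski's equality holds exactly for all protocols, or small deformations of any trap extract work at nonzero power. An explicit condition on the environment decides between them, and also decides whether ratchets exist.

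Jarzynski's equality implies the second law by Jensen's inequality \cite{Jarzynski}, and our theorem is a converse. Its closest analog is the derivation of equilibrium states from complete passivity \cite{Pusz,Lenard}, which uses arbitrary operations on many copies of a closed system. We use one copy of an open system and act only on the probe. Speck and Seifert \cite{Speck} argued that ergodicity and Boltzmann steady states suffice for Jarzynski's equality in non-Markovian dynamics. We prove this implication under our hypotheses, and show by example that those two properties alone are not enough.

\medskip
\noindent\textit{Model---}The probe moves on $\T^d=(\mathbb R/2\pi\mathbb Z)^d$, with unit friction and temperature:
\begin{equation}\label{model}
\dot x=F(x,y)-\nabla U_t(x)+\sqrt2\,\xi(t).
\end{equation}
The hidden state $y$ lies in a compact manifold $\Y$ without boundary, which may be disconnected or finite. Its generator $Q_x$ is the sum of a strictly elliptic diffusion operator, absent if $\Y$ is finite, and a jump operator $\int k_x(y,y')[u(y')-u(y)]\dd y'$ with $k_x\ge0$. All coefficients and potentials are smooth, and each $Q_x$ is irreducible, with stationary density $\pi_x$. Thus $y$ can describe untrapped particles, active orientations, and chemical states of motors. The main results require
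\begin{itemize}
\item[(D)] either $d\ge2$, or $d=1$ and $F$ and the coefficients of $Q_x$ are real analytic in $x$, in the supremum norm over the hidden variables.
\end{itemize}

Write $(g,u)=\int gu\,\dd y$. Unless indicated, $\nabla$ and $\Delta$ act on $x$. In a static potential the joint generator is
\begin{equation}
L_U=\Delta+(F-\nabla U)\cdot\nabla+Q_x ,
\end{equation}
with stationary density $p_U$ and average $\avg{\cdot}_U$. The probe has density $\rho_U=(p_U,1)$ and current $j_U=(\mathcal J_U,1)$, where $\mathcal J_U=(F-\nabla U)p_U-\nabla p_U$.

We use the following standard properties of an irreducible Markov generator $L$ on a compact manifold that is elliptic up to such a jump term \cite{Taylor,Kato,EK}. Its semigroup acts on continuous functions, has the smooth functions as a core, and is smoothing. It converges uniformly to the average under a smooth positive density, which spans the distributional kernel of $L^*$. The equation $Lu=\phi$ has a smooth solution for smooth centered $\phi$, and $\min_c\|u-c\|_{L^2}\le C\|Lu\|_{H^{-2}}$. Stationary densities, resolvents, and centered solutions inherit smooth or analytic dependence on parameters. In particular, for $R_x(t)=(1-tQ_x)^{-1}$, continuous $u(y)$, and smooth $B(y)>0$, we have the uniform limits
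\begin{equation}\label{limits}
\begin{gathered}
\lim_{t\to0}(B-tQ_x)^{-1}u=u/B,\\
\lim_{t\to\infty}R_x(t)u=(\pi_x,u).
\end{gathered}
\end{equation}

\medskip
\noindent\textit{Objective: the cyclic work---}A protocol is a deterministic, piecewise smooth family $U_t$, $0\le t\le T$, started from $p_{U_0}$. Its work is $W=\int_0^T\partial_tU_t(x(t))\,\dd t$, including the energy changes at any jumps. It is a cycle if $U_T=U_0$. The static response is
\begin{equation}
\chi_U(\phi,\psi)=\partial_\epsilon\avg{\phi}_{U+\epsilon\psi}\big|_{\epsilon=0},
\end{equation}
where $\phi,\psi$ are smooth functions of $x$.

A hidden variable that never affects the probe should not enter the criterion. We therefore let $\Ob$ be the smallest closed subspace of $C(\Y)$ that contains $1$ and is invariant under every $R_x(t)$ and under multiplication by every force component $F_i(x,\cdot)$. For finite $\Y$, it is spanned by all products of the matrices $Q_x$ and $F_i(x,\cdot)$ applied to $1$.

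\smallskip
\noindent\textbf{Theorem 1.} \textit{For the model above, under} (D), \textit{the following are equivalent.}
\begin{itemize}
\item[(K)] \textit{Kelvin: $\E W\ge0$ for every cycle.}
\item[(R)] \textit{Reciprocity: $\chi_U$ is symmetric for every $U$.}
\item[(C)] \textit{No current: $j_U\equiv0$ for every $U$.}
\item[(B)] \textit{Boltzmann: there is a smooth $V(x)$ such that $\rho_U=e^{-U-V}/Z[U]$ for every $U$, where $Z[U]=\int e^{-U-V}\dd x$.}
\item[(J)] \textit{Jarzynski: there is a smooth $V(x)$ such that $\E e^{-W}=Z[U_T]/Z[U_0]$ for every protocol.}
\item[(G)] \textit{Gibbs: there is a smooth $H_x(y)=H(x,y)$ such that $F=-\nabla H$ and}
\begin{equation}\label{gibbs}
(\pi_x,u)=\frac{(e^{-H_x},u)}{(e^{-H_x},1)}\qquad(x\in\T^d,\ u\in\Ob).
\end{equation}
\end{itemize}

\noindent\textbf{Theorem 2.} \textit{Assume} (D), \textit{and suppose that these conditions fail. Then $j_U\not\equiv0$ on an open dense subset of $C^\infty(\T^d)$. Moreover, for every $U_0$ and every $C^\infty$ neighborhood of it, there are $P,T_1>0$ such that for each $T\ge T_1$ some cycle of duration $T$, starting at $U_0$ and staying in that neighborhood, has $\E W\le-PT$.}

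\smallskip
We first show that (G) implies (J), which implies (K) and (B). Each of the last two implies (R), and (R) implies (C). The main step, and the only one that uses (D), leads from (C) back to (G).

\medskip
\noindent\textit{Gibbs environments---}Assume (G), and set $e^{-V(x)}=(e^{-H_x},1)$. We adapt the usual telescoping argument \cite{Jarzynski} to a law that is Gibbs only on a subspace. Let $\mathcal C$ consist of the continuous $u(x,y)$ with $u(x,\cdot)\in\Ob$ for all $x$. It contains the functions of $x$ and is invariant under multiplication by them.

The three contractions $e^{t\Delta}$, $u\mapsto R_x(t)u(x,\cdot)$, and $u\mapsto u(x+t(F-\nabla U),y)$ preserve $\mathcal C$. For the last one, approximate $u$ by its Fej\'er sums in $x$ and expand $e^{itk\cdot F}$ in powers of $F$. Their product $S_t$ satisfies $(S_tu-u)/t\to L_Uu$ on the core of smooth functions. Chernoff's formula \cite{EK} then gives $S_{t/n}^n\to e^{tL_U}$ strongly, so $e^{tL_U}$ preserves $\mathcal C$.

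For smooth $u\in\mathcal C$ we have $\iint e^{-U-H}L_Uu=0$. Indeed, the $x$ part is a divergence. The hidden part vanishes by Eq.~\eqref{gibbs}, because $Q_xu=\lim_{t\to0}[R_x(t)u-u]/t$ lies in $\Ob$. Hence, for all $u\in\mathcal C$,
\begin{equation}\label{invariance}
\iint e^{-U-H}e^{tL_U}u=\iint e^{-U-H}u=Z[U]\avg{u}_U,
\end{equation}
where the last equality follows from $t\to\infty$. For a step protocol through $U_0,\dots,U_n$ with holding times $t_k$,
\begin{equation}\label{steps}
\E e^{-W}=\avg{e^{U_0-U_1}e^{t_1L_{U_1}}e^{U_1-U_2}\cdots e^{U_{n-1}-U_n}}_{U_0}.
\end{equation}
By Eq.~\eqref{invariance} this equals $Z[U_n]/Z[U_0]$. When step protocols approximate a general protocol, their path laws converge in total variation by Girsanov's theorem, and their works converge boundedly on each continuous path. This proves (J).

Jensen's inequality gives (J)$\Rightarrow$(K). Applying (J) to a single jump from $U$ to an arbitrary potential gives (B). Under (B), $\chi_U=-\Cov_U$, which gives (R).

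\medskip
\noindent\textit{Slow cycles and probe currents---}Let $U^s$ be a smooth loop of period one, and run it $n$ times with $s=t/\tau$. Choose $u_s$, smooth and periodic in $s$, with $L_{U^s}u_s=\partial_sU^s-\avg{\partial_sU^s}_{U^s}$. Integrating $\frac{\dd}{\dd t}\E u_s=\E[L_{U^s}u_s+\tau^{-1}\partial_su_s]$ gives
\begin{equation}\label{slow}
\E W=n\left[\oint\avg{\partial_sU^s}_{U^s}\dd s+O(1/\tau)\right],
\end{equation}
uniformly in $n\ge1$. For a loop in the plane $U+\lambda_1\phi+\lambda_2\psi$, Green's theorem turns the integral into the flux of $\chi(\psi,\phi)-\chi(\phi,\psi)$. This is the analog of the area term of Refs.~\cite{Bao,Zhong}. If $\chi_U$ is not symmetric, a small loop of suitable orientation has negative flux. Thus (K)$\Rightarrow$(R).

Next we show that symmetry of $\chi_U$ at one potential forces $j_U\equiv0$ at that potential. Let $L_Uu_\phi=\phi-\avg{\phi}_U$. Differentiating $\avg{L_{U+\epsilon\psi}u_\phi}_{U+\epsilon\psi}=0$ gives $\chi_U(\phi,\psi)=\avg{\nabla\psi\cdot\nabla u_\phi}_U$. Expanding $\avg{L_U(\psi u_\phi)}_U=0$ and integrating $\avg{u_\phi\Delta\psi}_U$ by parts, we obtain
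\begin{equation}\label{response}
\chi_U(\phi,\psi)=-\Cov_U(\phi,\psi)-\iint u_\phi\,\mathcal J_U\cdot\nabla\psi .
\end{equation}
Take $\phi+i\psi=\zeta(x)e^{inx_1}$, with $\zeta$ real and smooth. Then $\phi+n^{-2}L_U\phi$ is the real part of $(n^{-1}r_1+n^{-2}r_2)e^{inx_1}$, with fixed smooth $r_1,r_2$. Its $H^{-2}$ norm is $O(n^{-3})$, as is $\avg{\phi}_U$. We may therefore take $u_\phi=-\phi/n^2+O(n^{-3})$ in $L^2$, and likewise for $\psi$. Equation~\eqref{response} yields
\begin{equation*}
\chi_U(\phi,\psi)-\chi_U(\psi,\phi)=\frac1n\int\zeta^2j_{U,1}\,\dd x+O(n^{-2}).
\end{equation*}
Since $\zeta$ and the coordinate direction are arbitrary, symmetry implies $j_U\equiv0$. In particular, (R)$\Rightarrow$(C).

\medskip
\noindent\textit{From vanishing currents to the Gibbs condition---}Assume (C). The idea is to confine the probe to a narrow closed channel containing a ladder of wells, each much less populated than the one before. A probe found in a given well has almost certainly climbed there from below. Its hidden state has then been exposed to a prescribed sequence of positions, so a static potential simulates a time-dependent protocol.

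Let $\gamma(s)$ be a smooth simple closed curve, parametrized by arclength. Set $f=F(\gamma,\cdot)\cdot\gamma'$. For smooth positive functions $r(s)$ and $m(s)$, a resistance and a mass, consider
\begin{equation}\label{ring}
\partial_sg=fg-rJ,\qquad \partial_sJ=m\,Q_{\gamma(s)}^*g .
\end{equation}
This says that $mg$ is stationary for the generator $m^{-1}(\partial_s+f)r^{-1}\partial_s+Q_{\gamma(s)}$. It has a positive periodic solution $g(s,y)$, unique up to scale, and the total current $(J,1)$ is independent of $s$.

\smallskip
\noindent\textbf{Lemma 1.} \textit{Under} (C), \textit{$(J,1)=0$ for all $\gamma$, $r$, and $m$.}
\smallskip

Now place distinct points $x_0,c_1,x_1,\dots,c_n,x_n$ in this order on $\gamma$, with $n\ge0$. The $x_k$ are wells and the $c_k$ are barriers. Let $x_{n+1}$ denote $x_0$ after one turn. For $t_k>0$, define
\begin{equation}\label{AB}
\begin{gathered}
A_k=e^{\int_{x_{k-1}}^{c_k}f\,\dd s},\qquad B_k=e^{-\int_{c_k}^{x_k}f\,\dd s},\\
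M_k=A_k(B_k-t_kQ_{x_k})^{-1}.
\end{gathered}
\end{equation}

\noindent\textbf{Lemma 2.} \textit{Under} (C), \textit{every such ladder satisfies}
\begin{equation}\label{ladder}
\Big(\pi_{x_0},\,M_1\cdots M_n\,e^{\int_{x_n}^{x_{n+1}}f\,\dd s}\Big)=1 .
\end{equation}

Both lemmas are proved in the End Matter. We deduce (G) in four steps.

(i) \textit{The force has a potential.} Take $n=0$ and both orientations of $\gamma$. Then $(\pi_{x_0},\cosh\oint f\,\dd s)=1$, so $\oint f\,\dd s=0$ for every $y$. Small planar circles and the coordinate circles of the torus show that $F=-\nabla H$ for a smooth $H$. Fix a point $o$, and add a function of $y$ to $H$ so that $e^{-H_o}=\pi_o$. Now $M_k=M(x_{k-1},c_k,x_k,t_k)$, where
\begin{equation}
M(x,c,x',t)=e^{H_x-H_c}\big(e^{H_{x'}-H_c}-tQ_{x'}\big)^{-1}.
\end{equation}

(ii) \textit{The positions are arbitrary.} For any points $x_k,c_k$ and any $t_k>0$, call $M_1\cdots M_ne^{H_{x_n}-H_o}$ a ladder function at $x_0$. We claim that
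\begin{equation}\label{free}
(\pi_o,u)=1\quad\text{for every ladder function $u$ at $o$}.
\end{equation}
If $d\ge2$, any finite list of distinct points lies in the prescribed order on a smooth simple closed curve. Lemma~2 applies, and continuity allows points to coincide. If $d=1$, Lemma~2 gives Eq.~\eqref{free} on an open set of $(c_1,x_1,\dots,c_n,x_n)\in\T^{2n}$. By (D) the left side is analytic in these points, so the identity holds everywhere.

(iii) \textit{Ladders span the observables.} Let $\V_x\subset C(\Y)$ be the closed span of the ladder functions at $x$. By definition, $M(x,c,x',t)\V_{x'}\subset\V_x$. Letting $t\to0$ gives
\begin{equation}\label{transport}
e^{H_x-H_{x'}}\V_{x'}\subset\V_x .
\end{equation}
Also, $R_x(t)=M(x,x,x,t)$ preserves $\V_x$. Applying it to the positive ladder function $e^{H_x-H_o}$ and letting $t\to\infty$ shows that $1\in\V_x$.

Take $u\in\V_x$ and any point $c$. Put $B=e^{H_x-H_c}$ and $v=(B-tQ_x)^{-1}u$. Then $Bv=M(x,c,x,t)u$ lies in $\V_x$, and so does $Q_xv=(Bv-u)/t$. It follows that
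\begin{equation*}
R_x(\tau)v-v=\tau R_x(\tau)Q_xv\in\V_x .
\end{equation*}
As $\tau\to\infty$, the left side tends to $(\pi_x,v)-v$, so $v\in\V_x$. Letting $t\to0$ gives
\begin{equation}\label{multiply}
e^{H_c-H_x}\V_x\subset\V_x .
\end{equation}
Combining this, for $c=x'$, with Eq.~\eqref{transport} gives $\V_{x'}\subset\V_x$. Hence all these spaces coincide, and they are invariant under every $R_x(t)$. Differentiating Eq.~\eqref{multiply} in $c$ at $c=x$ shows invariance under every $F_i(x,\cdot)$. Therefore $\Ob\subset\V_x$.

(iv) \textit{The hidden law is Gibbs.} If $u$ is a ladder function at $x$, then $M(o,x,x,t)u=e^{H_o-H_x}R_x(t)u$ is one at $o$. Equation~\eqref{free} becomes $(e^{-H_x},R_x(t)u)=1$ for all $t$. Equating the limits $t\to0$ and $t\to\infty$ gives
\begin{equation*}
(e^{-H_x},u)=(e^{-H_x},1)(\pi_x,u).
\end{equation*}
This identity is linear and continuous in $u$, so it holds on $\V_x\supset\Ob$. This proves (G) and completes Theorem~1.

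\medskip
\noindent\textit{Work extraction near every trap---}To prove Theorem~2, choose $U_*$ with $j_{U_*}\not\equiv0$. For any $U_0$, the current in $U_0+\theta(U_*-U_0)$ is real analytic in $\theta\in\mathbb R$ and is nonzero at $\theta=1$. It therefore vanishes only for a discrete set of $\theta$. This proves density, and openness follows from continuity.

Any convex neighborhood of $U_0$ thus contains a potential $U$ with nonzero current. There $\chi_U$ is not symmetric, so a small loop near $U$ has negative quasistatic work. Join it to $U_0$ by a segment traversed in both directions, which contributes nothing, and parametrize the result smoothly. By Eq.~\eqref{slow}, there are $w,\tau_0>0$ such that $\E W\le-nw$ whenever $\tau\ge\tau_0$. For $T\ge\tau_0$, take $n=\lfloor T/\tau_0\rfloor$ and $\tau=T/n$. This gives Theorem~2 with $P=w/(2\tau_0)$.

\medskip
\noindent\textit{Nonreciprocal particles with a single trap---}Differentiating Eq.~\eqref{gibbs} gives a simple necessary condition for (G):
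\begin{equation}\label{fdt}
\partial_{x_i}(\pi_x,u)=\Cov_{\pi_x}\big(F_i(x,\cdot),u\big),\qquad u\in\Ob .
\end{equation}
If $Q_x$ does not depend on $x$, the choice $u=F_i(x,\cdot)$ forces $F$ to be independent of $y$. Under (D), every fluctuating force in our class that does not react to the probe can therefore be rectified.

Now consider a periodic version of the dimer. Let $F=a\varphi'(y-x)$, with $\varphi$ nonconstant, periodic, and analytic. The hidden particle has drift $-b\varphi'(y-x)$ and unit diffusivity, so $\pi_x\propto e^{-b\varphi(y-x)}$. Equation~\eqref{fdt} with $u=F(x,\cdot)$ requires $a(a-b)=0$, while $a=b$ gives detailed balance. For $a\neq0$, one deformable trap thus extracts work exactly when $a\ne b$.

This criterion extends to mixtures. Let particles $0,\dots,N$ on $\T^d$, $d\ge2$, have unit friction and temperature. Particle $j$ exerts the force $-a_{ij}\nabla v(x_i-x_j)$ on particle $i\ne j$, and only particle $0$ feels $U_t$. Suppose that $v$ is smooth, even, and supported within a distance less than $\pi/2$ of the origin, and has no vanishing Fourier coefficient. The last condition holds for all but countably many rescalings of a given radial bump.

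\smallskip
\noindent\textbf{Corollary.} \textit{Suppose that $a_{ij}$ depends only on the species of $i$ and $j$, with particle $0$ forming its own species. Suppose that the $a_{0j}$ are nonzero and differ between species. Then some cycle extracts work if and only if $a_{ij}\ne a_{ji}$ for some pair.}
\smallskip

The proof is in the End Matter. The nonreciprocal pair need not include the trapped particle.

\medskip
\noindent\textit{One-dimensional exceptions---}On a circle, the wells of a ladder cannot be visited in an arbitrary order. Without analyticity, this is a real obstruction (see End Matter).

\smallskip
\noindent\textbf{Theorem 3.} \textit{There is a model with $d=1$, finite $\Y$, and smooth coefficients for which} (B), (R), \textit{and} (C) \textit{hold but} (J) \textit{fails.}

\medskip
\noindent\textit{Discussion---}Within our class, and under (D), a violation of Jarzynski's equality in a single cycle, however fast, certifies that an engine exists near every trap. Entropy production gives no such certificate. For example, take three hidden states, $F=-\nabla H$, and one-way jumps $y\to y+1$ modulo three at rate $e^{H(x,y)}$. This motor is completely irreversible, but it satisfies (G) and yields no work. For the motor assays proposed in Ref.~\cite{Bao}, Eq.~\eqref{gibbs} identifies what a model of this class must violate for the motor to appear as a nonreciprocal static response.

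Several questions remain. The proof uses analytic continuation and gives no quantitative bound on $P$ or $T_1$. If $x$ collects several beads, we allow potentials that depend on them jointly, and we have not characterized control by separate traps. Inertia and noncompact hidden spaces, including the strictly linear dimer, are not covered. Finally, we do not know whether (K) implies (J) for smooth nonanalytic models in one dimension.

\begin{center}{\large\bfseries End Matter}\end{center}

\noindent\textit{Proof of Lemma 1---}We use a thin-structure limit in the spirit of Ref.~\cite{BBS}, then the slowing of diffusion by a corrugated potential \cite{Lifson}, and finally analytic continuation.

(a) \textit{The case $m=w$, $r=1/w$.} Write $p_U\propto\mu g$, with $\mu=e^{-U}$. Stationarity and (C) read
\begin{gather}
\nabla\cdot\big[\mu\big((g,Fu)-\nabla(g,u)\big)\big]=\mu\,(g,Q_xu),\label{weak}\\
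\nabla(g,1)=(g,F),\label{nocurrent}
\end{gather}
for all smooth $u(y)$. For $d=1$, the choice $\mu=w$ gives the claim.

Let $d\ge2$. Equation~\eqref{nocurrent} gives $|\nabla\ln(g,1)|\le\|F\|_\infty$. We can therefore normalize $g$ so that $C^{-1}\le(g,1)\le C$, with $C$ independent of $U$. Multiplying Eq.~\eqref{weak} by $(g,u)$, integrating, and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
\int\mu\,|\nabla(g,u)|^2\dd x\le C_u\int\mu\,\dd x .
\end{equation}
Let $\eta_\epsilon\ge0$ be a mollifier supported in $|z|\le\epsilon$. Choose
\begin{equation*}
\mu_\epsilon(x)=\epsilon+\int w(s)\,\eta_\epsilon(x-\gamma(s))\,\dd s,
\end{equation*}
with solution $g_\epsilon$, and put $\tilde g_\epsilon(s)=\int g_\epsilon(\gamma(s)+z)\eta_\epsilon(z)\dd z$.

Extend a smooth $\psi(s)$ to a smooth $\Psi(x)$ with $\nabla\Psi=\psi'\gamma'$ on $\gamma$, and test Eq.~\eqref{weak} against $\Psi$. By Eq.~\eqref{energy}, the constant part of $\mu_\epsilon$ contributes $O(\sqrt\epsilon)$. In the other part, write $x=\gamma(s)+z$. Replacing $\Psi$, $\nabla\Psi$, $F$, and $Q_x$ by their values at $\gamma(s)$ costs $O(\epsilon)$, again by Eq.~\eqref{energy}. After an integration by parts in $s$,
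\begin{equation*}
\int\Big(\tilde g_\epsilon,\ (w\psi')'u+w\psi'fu+w\psi\,Q_{\gamma(s)}u\Big)\dd s=O(\sqrt\epsilon).
\end{equation*}
The mass bounds give a nonzero weak limit $g$ of the measures $\tilde g_\epsilon$ along a subsequence. Sums of products $\psi u$ are dense in the smooth functions, so $g$ is the solution of Eq.~\eqref{ring} for $(r,m)=(1/w,w)$. Equation~\eqref{nocurrent} gives $\partial_s(\tilde g_\epsilon,1)=(\tilde g_\epsilon,f)+O(\epsilon)$. In the limit, $(J,1)=0$.

(b) \textit{Uniform bounds.} Consider any positive solution of Eq.~\eqref{ring} with $(J,1)=0$, normalized by $(g(0),1)=1$. As before, $C^{-1}\le(g,1)\le C$. For smooth $u(y)$, periodicity gives $\int r(J,u)\dd s=\int(g,fu)\dd s$. Together with Eq.~\eqref{ring}, this yields
\begin{equation}\label{bounds}
\begin{gathered}
|\partial_s(J,u)|\le C\|u\|_{C^2}\,m,\\
|(J,u)|\le C\|u\|_{C^2}\Big[\textstyle\int m\,\dd s+\big(\int r\,\dd s\big)^{-1}\Big],\\
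|\partial_s(g,u)|\le C\|u\|_\infty+r\,|(J,u)|,
\end{gathered}
\end{equation}
with $C$ independent of $r$ and $m$.

(c) \textit{The case $rm>1$.} Let $\ell$ be the length of $\gamma$, and put
\begin{equation*}
w_n=m\,[1+\kappa\cos(2\pi ns/\ell)],\qquad\kappa=\sqrt{1-(rm)^{-2}} .
\end{equation*}
Then $w_n\to m$ and $1/w_n\to r$ weakly-$*$ in $L^\infty$. By (a) and (b), the corresponding functions $(g_n,u)$ and $(J_n,u)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly for every smooth $u$. By the mass bound, the convergence of $(g_n,u)$ is also uniform over compact sets of $u$ in $C(\Y)$. We can thus pass to the limit in Eq.~\eqref{ring}. The limit is a nonzero solution for $(r,m)$ with $(J,1)=0$.

(d) \textit{The general case.} Normalize $mg$ to a probability density. The total current for $(\theta r,m)$ is then real analytic in $\theta>0$. It vanishes for large $\theta$ by (c), and hence at $\theta=1$. \hfill$\square$

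\medskip
\noindent\textit{Proof of Lemma 2---}Add a barrier $c_{n+1}$ between $x_n$ and $x_{n+1}$. Set $t_{n+1}=1$, and define $A_{n+1},B_{n+1}$ by Eq.~\eqref{AB}. Fix $\epsilon>0$, and let smooth positive $m,r$ converge weakly to
\begin{equation*}
\sum_{k=0}^n\epsilon^k\delta_{x_k},\qquad\sum_{k=1}^{n+1}t_k\epsilon^{-k}\delta_{c_k},
\end{equation*}
respectively. By Lemma~1, the bounds \eqref{bounds} apply, with $(g(x_0),1)=1$. Integrating Eq.~\eqref{ring} gives
\begin{align*}
A_kg(x_{k-1})-B_kg(x_k)&=\int_{x_{k-1}}^{x_k}r\,e^{\int_s^{c_k}f}J\,\dd s,\\
J(c_{k+1})-J(c_k)&=\int_{c_k}^{c_{k+1}}m\,Q_{\gamma(s)}^*g\,\dd s,
\end{align*}
with indices modulo $n+1$. Along a subsequence, $g(x_k)\to g_k$ as measures and $J(c_k)\to J_k$ as distributions. The integral of $r$ near each well and that of $m$ near each barrier tend to zero. By Eq.~\eqref{bounds}, $(g,u)$ is therefore asymptotically equicontinuous at the wells, and $(J,u)$ at the barriers. Hence
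\begin{align*}
J_k&=\epsilon^kt_k^{-1}(A_kg_{k-1}-B_kg_k),&&1\le k\le n+1,\\
J_{k+1}-J_k&=\epsilon^kQ_{x_k}^*g_k,&&0\le k\le n.
\end{align*}
Moreover, $(J_{n+1},1)=0$ gives $(g_n,A_{n+1})=(g_0,B_{n+1})$.

The masses of the $g_k$ are bounded independently of $\epsilon$. Take a further weak limit as $\epsilon\to0$. The equation at $k=0$ gives $Q_{x_0}^*g_0=0$, so $g_0=\pi_{x_0}$. For $1\le k\le n$, division by $\epsilon^k$ gives
\begin{equation*}
(B_k-t_kQ_{x_k}^*)g_k=A_kg_{k-1},
\end{equation*}
that is, $(g_k,u)=(g_{k-1},M_ku)$. Therefore $(\pi_{x_0},M_1\cdots M_nA_{n+1})=(\pi_{x_0},B_{n+1})$. Letting $c_{n+1}\to x_{n+1}$ proves Eq.~\eqref{ladder}. \hfill$\square$

\medskip
\noindent\textit{Proof of the Corollary---}Symmetric couplings give detailed balance, and hence (G). Conversely, assume (K). Write $x=x_0$ and $y_j=x_j$, and let all sums run over hidden particles. The potential constructed in step (i) has the form
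\begin{equation*}
H=\sum_ja_{0j}v(y_j-x)+h(y).
\end{equation*}
Like $\pi_x$, it is invariant under permutations within each species.

The Fourier coefficients of $F(\cdot,y)$ determine the measure $\sum_ja_{0j}\delta_{y_j}$. By the Stone--Weierstrass theorem, $\Ob$ contains every continuous function of this measure. Outside the null set where particles coincide, the measure determines $y$ up to the permutations above. Equation~\eqref{gibbs} thus gives $\pi_x\propto e^{-H_x}$ on all of $\Y$.

Put $\delta_j=a_{0j}-a_{j0}$ and $\Gamma_j=\nabla_{y_j}h-\sum_{k\ne j}a_{jk}\nabla v(y_j-y_k)$. Expanding $Q_x^*e^{-H_x}=0$ shows that, for each fixed $y$, the sum $\sum_jP_j(y_j-x)$ is independent of $x$, where
\begin{equation*}
P_j=\delta_j\Delta v-\delta_ja_{0j}|\nabla v|^2-(\delta_j\nabla_{y_j}h+a_{0j}\Gamma_j)\cdot\nabla v .
\end{equation*}
Place $y_j$ at the origin and all other hidden particles at $(\pi,0,\dots,0)$. The two resulting supports are disjoint and do not cover the torus, so $P_j\equiv0$. Integration gives $\delta_ja_{0j}\int|\nabla v|^2=0$, so $\delta_j=0$.

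Now $\sum_ja_{0j}\Gamma_j\cdot\nabla v(y_j-x)$ is constant in $x$ with mean zero, for every $y$. Dividing by the Fourier coefficients of $v$ gives $\sum_ja_{0j}\Gamma_j\cdot\nabla\delta_{y_j}=0$. Hence $\Gamma_j=0$ at distinct positions, and everywhere by continuity. Equality of the mixed derivatives of $h$ in $y_j$ and $y_k$ gives $a_{jk}=a_{kj}$. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem 3---}The environment will record the order in which the probe visits six sites. In every static potential, the effect of this record cancels by a matrix identity of Amitsur--Levitzki type \cite{AL}.

(a) \textit{Construction.} Choose nonzero smooth bumps $\alpha,\beta_1,\dots,\beta_5$ supported in disjoint small open arcs. Let $I$ be the arc of $\alpha$, and let the arc $I_1$ of $\beta_1$ contain $0$. Treat the bumps as letters, and for each permutation $\tau\in S_5$ form the word
\begin{equation*}
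\omega_\tau=\beta_1\,\alpha\beta_{\tau(1)}\,\alpha\beta_{\tau(2)}\cdots\alpha\beta_{\tau(5)} .
\end{equation*}
Let $\Omega$ be the set of all prefixes of these words, including the empty word. Choose a basis $\{e_\omega\}_{\omega\in\Omega}$ of the functions on $\Omega$, with $e_\emptyset=1$ and all other elements of mean zero.

The hidden state is $y=(\sigma,z)\in\{\pm1\}\times\Omega$. Put $H=\sigma\eta(x)$ and $F=-\partial_xH$, where $\eta\not\equiv0$ is smooth and vanishes on $I_1$. Let $\Pi_x$ average over the law on $\Y$ proportional to $e^{-H_x}$. Set $Q_x=\Pi_x-1+\epsilon N_x$, where
\begin{gather*}
N_x1=0,\qquad N_x\sigma=\alpha(x)\sum_\tau\sgn(\tau)\,e_{\omega_\tau},\\
N_x[\phi(\sigma)e_{\omega\lambda}]=\lambda(x)\phi(\sigma)e_\omega
\end{gather*}
for every word $\omega\lambda\in\Omega$ with last letter $\lambda$. For small $\epsilon>0$, $Q_x$ is a generator with positive rates.

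(b) \textit{Steady states.} Fix $U$. Write $h_\omega(x,\sigma)=\sum_zp_Ue_\omega$ and $L_\sigma=\partial_x^2+(F-U')\partial_x$. For each $\sigma$, stationarity gives
\begin{equation}\label{words}
(1-L_\sigma^*)h_{\omega\lambda}=\epsilon\lambda h_\omega ,
\end{equation}
and $1-L_\sigma^*$ is invertible on the circle. The solutions of $(1-L_\sigma^*)h=0$ on $I$ form a two-dimensional space, which contains $h_{\beta_1}|_I$. By Eq.~\eqref{words}, appending $\alpha\beta_i$ to a word acts on this space by a linear map $D_i$. The sum $\sum_\tau\sgn(\tau)D_{\tau(5)}\cdots D_{\tau(1)}$ is alternating in five elements of a four-dimensional space, so it vanishes. Hence $\alpha\sum_\tau\sgn(\tau)h_{\omega_\tau}=0$.

The term $N_x$ therefore drops out of the equation for $h_\emptyset$. That equation becomes the stationarity equation of $L_\sigma+\Pi_x-1$, so $h_\emptyset\propto e^{-U-H}$. This proves (B) and (C), and hence (R).

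Also, $e_{\beta_1}\in\Ob$. Indeed, $\Ob$ contains $\sigma$ and is invariant under $N_x$, so it contains $\sum_\tau\sgn(\tau)e_{\omega_\tau}$. At a point where $\lambda(x)\ne0$, the operator $N_x/\lambda(x)$ deletes a final letter $\lambda$ and annihilates words ending otherwise. Ten such deletions isolate $e_{\beta_1}$.

(c) \textit{Failure of} (J). Suppose that (J) holds. Consider the semigroups $P_t^U=e^{-U-H}e^{tL_U}e^{U+H}$ on complex $L^2(\T\times\Y)$. Their generators are
\begin{gather*}
w\mapsto\Lambda w+\partial_x(U'w),\\
\Lambda w=\partial_x(\partial_xw-Fw)+e^{-H}Q_xe^Hw .
\end{gather*}
Let $\mathcal S$ be the smallest closed subspace that contains every $\phi(x)e^{-H}$ and is invariant under every $P_t^U$. By (J) and Eq.~\eqref{steps} with $U_0=0$, the functional $w\mapsto\avg{e^Hw}_0$ on $\mathcal S$ is invariant under every $P_t^U$.

The generators $\kappa^{-1}\Lambda+\partial_x(U'\,\cdot)$, $\kappa\ge1$, have numerical ranges whose real parts are uniformly bounded above. They converge on smooth functions as $\kappa\to\infty$. By the Trotter--Kato theorem \cite{EK}, $P^{\kappa U}_{t/\kappa}$ converges strongly to the transport of densities by the vector field $-U'$. The flows of $\pm\cos x$ and $\pm\sin x$ generate the M\"obius group of the circle, which contains the rotations. Thus $\mathcal S$ and the functional on it are rotation invariant.

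It follows that $\mathcal S=\bigoplus_ke^{ikx}E_k$, with subspaces $E_k\subset\mathbb C^\Y$. Applying $\partial_x(e^{ilx}\,\cdot)$, $l\ne0$, shows that all $E_k$ with $k\ne0$ equal one space $E$, and that $E_0\subset E$. So every continuous element of $\mathcal S$ takes its values in $E$. In particular, $1=e^{-H(0,\cdot)}\in E$.

Apply $\Lambda$ to $e^{ikx}u$, with $u\in E$ and $k\ne0$. The coefficient of $k$ shows that $E$ is invariant under each $F(x,\cdot)$. It is then invariant under $\partial_xF(x,\cdot)$ and $e^{\pm H_x}$, and the term independent of $k$ shows invariance under $Q_x$. Hence $E\supset\Ob$.

Rotation invariance now gives $\avg{e^He^{ikx}e_{\beta_1}}_0=0$ for all $k\ne0$. For $U=0$, the function $\sum_\sigma e^Hh_{\beta_1}$ is therefore constant. On $I_1$ we have $H=0$, and $\sum_\sigma h_\emptyset$ is a positive constant. Summing Eq.~\eqref{words} for the word $\beta_1$ over $\sigma$ then makes $\beta_1$ constant on $I_1$, a contradiction. \hfill$\square$

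\end{document}
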